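# Limits of Local Minimizers in Obstacle Control: C-Stationarity Is Sharp for $W^{2,p}$ Obstacles in Dimensions Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider tracking-type optimal control of the obstacle problem in dimension $d\in\{2,3\}$, without control bounds and with obstacles in $W^{2,p}$, $d<p<\infty$. On each discretization, the regularization methods of Migot, Dussault and Haddou aim at M-stationary points. We determine what can survive in function space. A control is a limit of strict local minimizers, under vanishing perturbations of the obstacle, if and only if it is C-stationary. For a Baire-generic obstacle, the C-stationary points form the closure of the set of local minimizers, and this set is a singleton or infinite. On the ball we construct one obstacle, in $W^{2,p}$ for all finite $p$, whose strict local minimizers accumulate at uncountably many points that are not M-stationary. Consequently, every consistent approximation scheme has exact local minimizers converging to these points. In contrast, if the obstacle has a bounded Laplacian, a limit of local minimizers whose state lies uniformly above the target is M-stationary.

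**2020 MSC:** 49K21, 90C33, 49M37, 35J86.

**Keywords:** MPCC; Obstacle Problem; C-Stationarity; M-Stationarity; Relaxation Methods.

## 1 Introduction

This paper is concerned with limits of local minimizers of the following problem with complementarity constraints:

$$
\begin{aligned}
\min_{y\in H_0^1(\Omega),\ u,\,\xi\in L^2(\Omega)}\ &\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\\
\text{s.t. }&-\Delta y=u-\xi+f,\qquad 0\le\varphi-y\perp\xi\ge0 .
\end{aligned}\tag{1}
$$

Throughout, $\Omega\subset\mathbb R^d$ is a smooth bounded domain, $d\in\{2,3\}$, $\nu>0$ and $f,y_d\in L^\infty(\Omega)$. The obstacle belongs to

$$\mathcal O_p:=\{\varphi\in W^{2,p}(\Omega)\mid \varphi>0\text{ on }\partial\Omega\},\qquad d<p<\infty .$$

Problem (1) is, without control bounds, the first application described by Migot, Dussault and Haddou [16, Section 2.1]. Their Theorem 6.4 states that, for a family of relaxations of a finite-dimensional program, limits of strong epsilon-stationary points are M-stationary under a constant rank condition. This strengthened stopping test responds to [12], where ordinary inexact solves are shown to lose M-stationarity. The theorem concerns each discretization of (1) separately. One may hope that a suitable relaxation and stopping test would preserve its conclusion under mesh refinement.

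In function space, regularization is known to give forms of C-stationarity [10, 20]. The difficulty of obtaining M-type conditions for $d\ge2$ is discussed in [17]. In [21], M-stationarity is derived when regularized adjoint states converge in capacity, and a counterexample points to the role of that assumption. The closest works are [9] and [18], which use homogenization to exhibit large limiting normal cones and large sets of generalized derivatives; see also [1]. They describe limits of normals or of derivatives, which need not come from local minimizers of a control problem.

We show that the obstruction lies in the local minimizers themselves.

- When the obstacle varies in $\mathcal O_p$, the limits of strict local minimizers are exactly the C-stationary points (Theorem 5.2).
- For a generic fixed obstacle in $\mathcal O_p$, local minimizers are dense among the C-stationary points (Theorem 5.4). There are then either one or infinitely many (Corollary 1).
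- For one fixed problem on the ball, strict local minimizers converge to points that are not M-stationary (Theorem 5.5). Under a sign condition met by this example, that is impossible when $\Delta\varphi\in L^\infty$ (Theorem 5.6).
- Every consistent scheme inherits these limit points (Theorem 6.2).

This has no analogue in finite dimensions, where a limit of local minimizers at which MPCC-LICQ holds is M-stationary.

## 2 Preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$. Convergence of controls refers to this norm. The abbreviation q.e. means outside a set of zero capacity.

Let $G:=(-\Delta)^{-1}$ with zero boundary values. For a compact set $A\subset\Omega$, let $R_Ag\in H_0^1(\Omega\setminus A)$ solve $-\nu\Delta w=g$ in $\Omega\setminus A$, extended by zero. Both operators are self-adjoint and positive semidefinite on $L^2$, and $|R_Ag|\le\nu^{-1}G|g|$. Standard elliptic estimates are taken from [6].

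Each control $u$ determines a unique feasible pair $(y,\xi)$, with $y\in H^2(\Omega)$ and

$$0\le\xi\le(u+f+\Delta\varphi)^+ ;\tag{2}$$

see [19]. We denote the resulting cost by $J_\varphi(u)$, and we attach to $u$ the gap, the contact set and the multiplier

$$z:=\varphi-y,\qquad K:=\{z=0\},\qquad \mu:=y-y_d-\nu\Delta u .$$

The set $K$ is a compact subset of $\Omega$.

Suppose that $u_n\rightharpoonup u$ in $L^2$ and $\varphi_n\to\varphi$ in $\mathcal O_p$. By (2), uniqueness and the compact embedding $H^2\subset C(\bar\Omega)$, we have $y_n\to y$ uniformly and $\xi_n\rightharpoonup\xi$ in $L^2$. Thus $J_\varphi$ is continuous and weakly sequentially lower semicontinuous, and $J_{\varphi_n}\to J_\varphi$ uniformly on bounded sets.

For disjoint sets $K_1,K_2\subset K$, put

$$\mathcal K(K_1,K_2):=\{v\in H_0^1\mid \xi v=0\text{ a.e.},\ v=0\text{ q.e. on }K_1,\ v\le0\text{ q.e. on }K_2\}.$$

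The critical cone is $\mathcal K:=\mathcal K(\emptyset,K)$. By Mignot's theorem [14], the map $u\mapsto y$ is Lipschitz and directionally differentiable from $H^{-1}$ to $H_0^1$. Its derivative $\eta$ in a direction $k$ minimizes $\frac12\|\nabla v\|^2-\langle k,v\rangle$ over $\mathcal K$. In particular,

$$\|\nabla\eta\|^2=\langle k,\eta\rangle .\tag{3}$$

## 3 Optimality Conditions

Without control bounds the adjoint state is $-\nu u$, and the usual systems [8, 21] take the following form.

**Definition 3.1.** *A control $u\in H_0^1(\Omega)$ is*

- *C-stationary if $\xi u=0$ a.e., $\operatorname{supp}\mu\subset K$, and $\langle\mu,\phi u\rangle\le0$ for all non-negative $\phi\in C^\infty(\bar\Omega)$;*
- *M-stationary if, for some $K_1,K_2$, the cone $\mathcal K(K_1,K_2)$ contains $-u$ and $\mu$ is non-negative on it;*
- *S-stationary if the previous condition holds with the cone $\mathcal K$.*

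Testing with $-\phi u$ and with $C_c^\infty(\Omega\setminus K)$ shows that M-stationarity implies C-stationarity. Testing with $\pm u^-$, where $u^-:=\max(-u,0)$, shows that it also implies

$$\langle\mu,u^-\rangle=0.\tag{4}$$

Every local minimizer of $J_\varphi$ is S-stationary [14, 15]; see also [8]. We denote by $\mathcal L(\varphi)$ the set of local minimizers and by $\mathcal C(\varphi)$ the set of C-stationary points.

**Lemma 3.2.** *Every $u\in\mathcal C(\varphi)$ satisfies $\|u\|_\infty\le C\|y-y_d\|_\infty$, with $C=C(\Omega,\nu)$. If $\varphi_n\to\varphi$ in $\mathcal O_p$, $u_n\in\mathcal C(\varphi_n)$ and $u_n\rightharpoonup u$ in $L^2$, then $u_n\rightharpoonup u$ in $H_0^1$ and $u\in\mathcal C(\varphi)$.*

*Proof.* The sign condition reads

$$\nu\int\phi|\nabla u|^2+\nu\int u\nabla u\cdot\nabla\phi\le\int(y_d-y)\phi u.\tag{5}$$

Taking $\phi=G\psi$ with $0\le\psi\in C_c^\infty(\Omega)$ gives $\nu u^2\le2G((y_d-y)u)$. The bound follows, since $G$ maps $L^2$ into $L^\infty$.

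Taking $\phi=1$ bounds $u_n$ in $H_0^1$, and (5) passes to the limit by lower semicontinuity. Moreover, $\int\xi|u|=\lim\int\xi_n|u_n|=0$. Finally, a compact subset of $\Omega\setminus K$ misses the contact set of $u_n$ for large $n$, so $\operatorname{supp}\mu\subset K$. □

## 4 A Sufficient Condition for Local Optimality

We call $u$ a *stable minimizer* if $J_\varphi(u+h)\ge J_\varphi(u)+\frac\nu4\|h\|^2$ for all small $\|h\|$. A *smooth compact set* is the closure of a non-empty smooth open set, contained in $\Omega$.

Second-order sufficient conditions for (1) are given in [13, 2]. We need one that can be enforced in an arbitrarily thin layer around the free boundary.

**Lemma 4.1.** *Let $A$ be a smooth compact set, $\delta:=\operatorname{dist}(\cdot,A)$ and $B>0$. There is $\Lambda=\Lambda(A,B)>0$ such that, for any $\varphi\in\mathcal O_p$, a control $u$ is a stable minimizer whenever*

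1. *$u=R_A(y_d-y)$ and $\|y-y_d\|_\infty\le B$;*
2. *$z>0$ on $\bar\Omega\setminus A$, and $z=\frac\Lambda2\delta^2$ in some neighbourhood of $A$;*
3. *$\xi|_A$ is Lipschitz and positive, with $\xi\ge\Lambda$ on $\partial A$.*

*Proof.* Let $y',\xi',z'$ correspond to $u+h$, and set $w:=y'-y=z-z'$. Then $-\Delta w=h-(\xi'-\xi)$ and $\|\nabla w\|\le C\|h\|$. By complementarity,

$$e(h):=\int(\xi z'+\xi'z)=(\xi'-\xi,w)=(h,w)-\|\nabla w\|^2 .$$

We claim that $e(h)=o(\|h\|^2)$. If $h_n\to0$, then along a subsequence $h_n/\|h_n\|$ converges in $H^{-1}$ to some $k$. Hence $w_n/\|h_n\|$ converges in $H_0^1$ to the derivative $\eta$ in the direction $k$, and (3) proves the claim.

Fix $X\in C_c^\infty(\Omega;\mathbb R^d)$ that equals, near $\partial A$, the gradient of the signed distance (positive outside $A$). Rellich's identity gives

$$
\int(\xi'-\xi)X\cdot\nabla w=\int\Big(hX\cdot\nabla w+\tfrac12\operatorname{div}X\,|\nabla w|^2-\nabla w\cdot DX\,\nabla w\Big)\le C_1\|h\|^2,
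$$

where $C_1$ depends only on $A$ and $\Omega$. Since $\xi\nabla z=\xi'\nabla z'=0$ a.e., the left-hand side equals

$$\int\xi'X\cdot\nabla z+\int_A\xi X\cdot\nabla z'.$$

Near $A$ we have $X\cdot\nabla z=\Lambda\delta$. Elsewhere, $z\in C^1(\bar\Omega)$ is bounded away from zero. So $X\cdot\nabla z\ge\Lambda\delta-C'z$, with $C'$ independent of $h$. By condition 3, after enlarging $C'$,

$$\int_A\xi X\cdot\nabla z'=\int_{\partial A}\xi z'-\int_A\operatorname{div}(\xi X)z'\ge\Lambda\int_{\partial A}z'-C'\int\xi z'.$$

Therefore

$$\Lambda\Big(\int\xi'\delta+\int_{\partial A}z'\Big)\le C_1\|h\|^2+o(\|h\|^2).\tag{6}$$

By condition 1, $u$ is $C^1$ up to the boundary of $\Omega\setminus A$, and $\nu|\nabla u|\le C_2=C_2(A,B)$. Thus $\nu|u|\le C_2\delta$, and $\mu$ is the sum of $(y-y_d)1_A$ and a surface measure on $\partial A$ with density bounded by $C_2$. Using $\xi u=0$, and $w=-z'$ on $A$, we obtain

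$$
\begin{aligned}
J_\varphi(u+h)-J_\varphi(u)&=\tfrac12\|w\|^2+\tfrac\nu2\|h\|^2+\langle\mu,w\rangle+\nu(u,\xi')\\
&\ge\tfrac\nu2\|h\|^2-B\int_Az'-C_2\Big(\int_{\partial A}z'+\int\xi'\delta\Big).
\end{aligned}
$$

Here $\int_Az'\le e(h)/\min_A\xi=o(\|h\|^2)$. By (6), the choice $\Lambda:=8C_1C_2/\nu$ proves the result. □

## 5 The Closure of the Local Minimizers

### 5.1 Approximation of C-Stationary Points

We first approximate an arbitrary C-stationary point by functions of the form required in Lemma 4.1. Nothing is assumed about the regularity of $K$ or $\mu$.

**Lemma 5.1.** *Let $u\in\mathcal C(\varphi)$, $g:=y_d-y$, and let $V$ be open with $\emptyset\ne K\subset V\Subset\Omega$. There are smooth compact sets $A\subset V$ for which $\|R_Ag-u\|+\|\xi1_{\Omega\setminus A}\|_{L^p}$ is arbitrarily small.*

*Proof.* *Step 1: a minimality property.* Let $v\in H_0^1$ lie between $0$ and $u$ a.e. Since $u$ is bounded, the inequality $\langle\mu,\phi u\rangle\le0$ extends by approximation to non-negative $\phi\in H^1\cap L^\infty$. Take $\phi=|v|/(|u|+\epsilon)$. Then $\phi u=v|u|/(|u|+\epsilon)$ tends to $v$ in $L^2$, and its gradient is bounded by $|\nabla v|+|\nabla u|$. Hence $\langle\mu,v\rangle\le0$.

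Now let $w\in H_0^1$ lie between $0$ and $u$ a.e. on $V$. Apply this to $v=\chi(u-w)$, where $\chi\in C_c^\infty(V;[0,1])$ equals $1$ near $K$. We get $\langle\mu,w-u\rangle\ge0$. For $\mathcal E(w):=\frac\nu2\|\nabla w\|^2-(g,w)$, this means

$$\mathcal E(w)\ge\mathcal E(u)+\tfrac\nu2\|\nabla(w-u)\|^2.\tag{7}$$

*Step 2: the strongly active set.* Choose $u_j\in C_c^\infty(\Omega)$ converging to $u$ in $H_0^1$ and a.e. We have $u=0$ a.e. on $\{\xi>0\}$, and $\xi\in L^p$ by (2). Egorov's theorem gives a compact set $E\subset K$ on which $u_j\to0$ uniformly, with $\|\xi1_{\Omega\setminus E}\|_{L^p}$ as small as desired.

Put $D:=\Omega\setminus E$ and $\epsilon_j:=1/j+\|u_j\|_{C(E)}$. The functions $\operatorname{sign}(u_j)(|u_j|-\epsilon_j)^+$ have compact support in $D$ and converge weakly to $u$ in $H^1$. So $u\in H_0^1(D)$.

*Step 3: a bounded potential.* Let $\pi w(x)$ be the projection of $w(x)$ onto the segment with endpoints $0$ and $u(x)$. Let $w_n$ minimize

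$$\mathcal E(w)+\frac n2\int_V|w-\pi w|^2$$

over $H_0^1(D)$. Comparison with $u$ shows that $w_n$ is bounded. It also shows that each weak limit lies between $0$ and $u$ on $V$ and has energy at most $\mathcal E(u)$. By (7), $w_n\to u$ in $L^2$. The Euler equation is

$$-\nu\Delta w_n+mw_n=g\ \text{ in }D,\qquad m:=n1_V\frac{w_n-\pi w_n}{w_n}\in[0,n],\tag{8}$$

with $m:=0$ where $w_n=0$. We fix a large $n$.

*Step 4: holes.* This step is the classical construction of [3, 4]. Consider the closed cubes $Q\subset V\setminus E$ of a grid of side $\epsilon$ for which $\int_Qm>0$. Let $B_Q$ be the inscribed ball. Since $d\ge2$, there is a concentric closed ball $B_Q'$ whose capacity relative to $B_Q$ is $\nu^{-1}\int_Qm$.

Let $\omega_\epsilon$ be continuous, zero on each $B'_Q$, harmonic in each $B_Q\setminus B_Q'$, and equal to $1$ elsewhere. Then $\nu\|\nabla\omega_\epsilon\|^2\le\int m$, and $\|1-\omega_\epsilon\|=O(\epsilon)$ by Poincaré's inequality. So $\omega_\epsilon\rightharpoonup1$ in $H^1$.

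If $v\in H_0^1(D)$ vanishes on the balls $B'_Q$, and $v_Q$ is its mean over $\partial B_Q$, then

$$\nu(\nabla\omega_\epsilon,\nabla v)=\sum_Qv_Q\int_Qm=\int mv+o(1)\|v\|_{H^1}.$$

Here we used $\|v-v_Q\|_{L^2(Q)}\le C\epsilon\|\nabla v\|_{L^2(Q)}$.

Set $F_\epsilon:=E\cup\bigcup_QB_Q'$ and $v_\epsilon:=R_{F_\epsilon}g$, which is bounded in $H_0^1(D)$. Testing with $\omega_\epsilon\phi$, for $\phi\in C_c^\infty(D)$, gives

$$(g,\omega_\epsilon\phi)=\nu(\nabla v_\epsilon,\omega_\epsilon\nabla\phi)+\nu(\nabla\omega_\epsilon,\nabla(\phi v_\epsilon))-\nu(\nabla\omega_\epsilon,v_\epsilon\nabla\phi).$$

Thus every weak limit of $v_\epsilon$ solves (8), and $v_\epsilon\to w_n$ in $L^2$.

Finally, fix a small $\epsilon$. Adding a point of $V$, which has zero capacity, we may assume $F_\epsilon\neq\emptyset$. Choose smooth compact sets $A_j\subset V$ decreasing to $F_\epsilon$. The union of the spaces $H_0^1(\Omega\setminus A_j)$ is dense in $H_0^1(\Omega\setminus F_\epsilon)$, so $R_{A_j}g\to v_\epsilon$. Since $E\subset A_j$, the lemma follows. □

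The next theorem is the converse of Lemma 3.2.

**Theorem 5.2.** *Let $\varphi\in\mathcal O_p$. A control $u$ is C-stationary if and only if there are obstacles $\varphi_n\to\varphi$ in $\mathcal O_p$ and stable minimizers $u_n$ of $J_{\varphi_n}$ with $u_n\to u$.*

*The differences $\varphi_n-\varphi$ can be supported in any prescribed open set $U\supset K$. If $\varphi\in W^{2,q}$ for all finite $q$, the same can be required of $\varphi_n$.*

*Proof.* Sufficiency is Lemma 3.2. Let $u\in\mathcal C(\varphi)$. If $K=\emptyset$, then $\mu=0$, and near $u$ the function $J_\varphi$ is a $\nu$-strongly convex quadratic with critical point $u$. Constant sequences then work. So let $K\ne\emptyset$, and fix $\chi\in C_c^\infty(U\cap\Omega;[0,1])$ equal to $1$ near $K$.

*Flattening the gap.* By Lemma 3.2 and (2), $z\in W^{2,p}$. On $K$ we have $z=0$, $\nabla z=0$ and, a.e., $D^2z=0$. Let $K^r$ be the $r$-neighbourhood of $K$. Morrey's inequality, applied on the balls of radius $4r$ centred at a maximal $r$-separated subset of $K$, gives

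$$r^{-2}\|z\|_{L^p(K^{3r})}+r^{-1}\|\nabla z\|_{L^p(K^{3r})}\le C\|D^2z\|_{L^p(K^{4r})}\to0\qquad(r\to0).$$

Multiplying $z$ by cut-offs at scale $r$, we obtain non-negative $z_n^0\to z$ in $W^{2,p}$ that vanish on open neighbourhoods $V_n\subset\{\chi=1\}$ of $K$.

*Adding thin layers.* Let $g:=y_d-y$. Lemma 5.1 gives $A_n\subset V_n$ with $R_{A_n}g\to u$ in $L^2$ and $\xi1_{\Omega\setminus A_n}\to0$ in $L^p$. Let $\Lambda_n:=\Lambda(A_n,\|g\|_\infty+1)$, and choose positive $\xi_n^0\in C^\infty(\bar\Omega)$ tending to $\xi$ in $L^p$. Let $\Psi$ be smooth and non-decreasing on $[0,\infty)$, equal to $s^2/2$ on $[0,1]$ and constant on $[2,\infty)$. Define

$$
\begin{aligned}
z_n&:=z_n^0+\Lambda_n\tau_n^2\,\Psi\big(\operatorname{dist}(\cdot,A_n)/\tau_n\big),\\
\xi_n&:=1_{A_n}\Big(\xi_n^0+\Lambda_n\big(1-\operatorname{dist}(\cdot,\partial A_n)/\tau_n\big)^+\Big).
\end{aligned}
$$

For fixed $n$, the terms containing $\Lambda_n$ are $O(\tau_n^{1/p})$ in $W^{2,p}$ and in $L^p$, respectively. As $p<\infty$, we can choose $\tau_n$ so small that $z_n\to z$ in $W^{2,p}$ and $\xi_n\to\xi$ in $L^p$.

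*Restoring the equations.* With $R_n:=R_{A_n}$, we solve the linear system

$$y_n=G(u_n-\xi_n+f),\qquad u_n=R_n(y_d-y_n).$$

It is equivalent to

$$(I+R_nG)(u_n-u)=R_ng-u+R_nG(\xi_n-\xi),$$

whose right-hand side tends to zero in $L^2$. The operators

$$(I+R_nG)^{-1}=I-R_nG^{1/2}(I+G^{1/2}R_nG^{1/2})^{-1}G^{1/2}$$

exist and are uniformly bounded. Hence $u_n\to u$ in $L^2$ and $y_n\to y$ uniformly. Then $u_n$ is bounded in $L^\infty$, so $u_n\to u$ in $L^p$ and $y_n\to y$ in $W^{2,p}$.

Set $\varphi_n:=\chi(y_n+z_n)+(1-\chi)\varphi$. It tends to $\varphi$ and has the stated support and regularity properties. The new gap is

$$\varphi_n-y_n=\chi z_n+(1-\chi)(\varphi-y_n).$$

It equals $z_n$ on $V_n$ and, for large $n$, is positive outside $A_n$. Thus $(y_n,\xi_n)$ is the feasible pair of $u_n$ for $\varphi_n$, and Lemma 4.1 applies. □

**Remark 1.** Consequently, every necessary optimality condition for (1) whose graph is closed in $\mathcal O_p\times L^2$ holds at all C-stationary points.

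### 5.2 Generic Obstacles

To remove the perturbation of the obstacle, we use the fact that stable minimizers persist.

**Definition 5.3.** *A well of $J_\varphi$ is a closed ball $\mathcal B\subset L^2$, with centre $\bar u$, such that $\inf_{\partial\mathcal B}J_\varphi>J_\varphi(\bar u)$. We denote by $\mathcal W(\varphi)$ the set of controls each of whose neighbourhoods contains a well.*

The set $\mathcal W(\varphi)$ is closed and contains the stable minimizers. The minimum of $J_\varphi$ over a well is attained in its interior. Hence

$$\mathcal W(\varphi)\subset\overline{\mathcal L(\varphi)}\subset\mathcal C(\varphi).$$

**Theorem 5.4.** *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal O_p$ such that $\mathcal W(\varphi)=\overline{\mathcal L(\varphi)}=\mathcal C(\varphi)$ for all $\varphi\in\mathcal G$.*

*Proof.* We use a category argument as in [5]. Let $(N_i)$ be a countable base of open sets of $L^2$. Let $\mathcal A_i$ be the set of obstacles having a well contained in $N_i$. It is open, because $J_\varphi$ depends continuously on $\varphi$, uniformly on bounded sets. By Baire's theorem, $\mathcal G:=\mathcal O_p\setminus\bigcup_i\partial\mathcal A_i$ is a dense $G_\delta$ set.

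Let $\varphi\in\mathcal G$ and $u\in\mathcal C(\varphi)$. Whenever $u\in N_i$, Theorem 5.2 gives $\varphi\in\overline{\mathcal A_i}$, and so $\varphi\in\mathcal A_i$. Thus $u\in\mathcal W(\varphi)$. □

### 5.3 A Fixed Problem with Limits That Are Not M-Stationary

Theorem 5.4 does not say whether any of these limits fails to be M-stationary. To obtain such limits, we build a curve of C-stationary points with pairwise disjoint contact sets, and then perturb the obstacle near countably many of these sets.

**Theorem 5.5.** *Let $\Omega$ be the unit ball, $\nu=1$, $f=0$ and $y_d=-1$. There is an obstacle $\varphi$, belonging to $\mathcal O_p$ for all $d<p<\infty$, such that uncountably many limits of stable minimizers of $J_\varphi$ are not M-stationary. These limits satisfy $y-y_d\ge\frac12$.*

*Proof.* *A curve of C-stationary points.* Equip $\mathcal H:=H^2\cap H_0^1$ with the scalar product $[v,w]:=(\Delta v,\Delta w)+(v,w)$. Let $y^0$ represent the functional $v\mapsto-\int v$. It is smooth and satisfies $y^0=-G^2(1+y^0)$. Since $0\le G1\le\frac14$, we have $\|y^0\|_\infty\le\frac1{15}$.

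For $0\le t<1$, let $\sigma_t$ be the uniform probability measure on $\Sigma_t:=\{|x|=t\}$. Let $\Gamma_t\in\mathcal H$ represent $\sigma_t$, and put $\kappa(t):=[\Gamma_t,\Gamma_t]^{1/2}>0$. Since $\mathcal H$ embeds in a Hölder space, $\kappa$ is bounded and $t\mapsto\Gamma_t$ is continuous.

The function $\kappa$ is smooth near each $t_0\in(0,1)$. To see this, pull back by radial diffeomorphisms that depend smoothly on $t$, map $\Sigma_{t_0}$ onto $\Sigma_t$, and are the identity near $0$ and $\partial\Omega$. This gives $\kappa(t)^2=\langle\sigma_{t_0},L_t^{-1}\sigma_{t_0}\rangle$, with isomorphisms $L_t:\mathcal H\to\mathcal H^*$ depending smoothly on $t$.

By uniqueness, $\Gamma_t$ is radial. The Cauchy–Schwarz inequality therefore gives, for $x\in\Omega$,

$$\Gamma_t(x)=[\Gamma_t,\Gamma_{|x|}]\le\kappa(t)\kappa(|x|),\quad\text{with equality exactly when }|x|=t.\tag{9}$$

Let $I:=[\frac13,\frac23]$. Choose a positive $\rho\in C^\infty(\bar\Omega)$ with $\rho(x)\ge\kappa(|x|)$, and with equality for $|x|\in I$. For $c>0$ and $t\in I$, define

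$$\varphi_0:=y^0+c\rho,\qquad y_t:=y^0+c\,\Gamma_t/\kappa(t),\qquad u_t:=-\Delta y_t .$$

By (9), $y_t\le\varphi_0$, with contact exactly on $\Sigma_t$. The definitions of $y^0$ and $\Gamma_t$ give

$$u_t=G\big(c\,\sigma_t/\kappa(t)-1-y_t\big)\in H_0^1\cap C(\bar\Omega).$$

The potentials $G\sigma_t$, $t\in I$, are uniformly bounded. So we can fix $c$ so small that $y_t\ge-\frac12$ in $\Omega$ and $u_t<0$ on $\Sigma_t$, for all $t\in I$.

For any obstacle lying above $y_t$ and touching it exactly on $\Sigma_t$, the control $u_t$ has the feasible pair $(y_t,0)$ and the multiplier $\mu_t=c\sigma_t/\kappa(t)$. It is thus C-stationary, but it violates (4). The map $t\mapsto u_t$ is continuous and injective.

*Infinitely many perturbations at once.* Let $T_0$ be the middle-thirds Cantor set of $I$, and let $t_1,t_2,\dots$ be the midpoints of its gaps. The set $T:=T_0\cup\{t_k\}_k$ is compact. Let $U_k$ be the open shell whose radii form the middle half of the $k$-th gap. By compactness, there is $\gamma_k>0$ such that

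$$\varphi_0-y_t\ge\gamma_k\ \text{ on }\bar U_k\quad(t\in T\setminus\{t_k\}),\qquad \varphi_0-y_{t_k}\ge\gamma_k\ \text{ on }\bar\Omega\setminus U_k .$$

Apply Theorem 5.2 to $u_{t_k}$, with exponent $k+3$. We obtain $\psi_k\in\bigcap_{q<\infty}W^{2,q}$ supported in $U_k$, and a stable minimizer $\tilde u_k$ for $\varphi_0+\psi_k$ with state $\tilde y_k$, such that

$$\|\psi_k\|_{W^{2,k+3}}+\|\tilde u_k-u_{t_k}\|\le2^{-k},\qquad \|\psi_k\|_\infty+\|\tilde y_k-y_{t_k}\|_\infty<\gamma_k/2 .$$

The series $\varphi:=\varphi_0+\sum_k\psi_k$ converges in $W^{2,p}$ for every finite $p$. As the shells are disjoint, the inequality

$$\varphi-y_t\ge\tfrac12(\varphi_0-y_t)$$

holds everywhere if $t\in T_0$, and outside $U_k$ if $t=t_k$.

For $t\in T_0$, the contact set of $y_t$ is therefore still $\Sigma_t$, and $u_t$ is not M-stationary for $\varphi$.

On $\bar\Omega\setminus U_k$, the state $\tilde y_k$ lies strictly below both $\varphi$ and $\varphi_0+\psi_k$, while on $U_k$ these two obstacles coincide. States depend continuously on the control in the uniform norm, so $J_\varphi=J_{\varphi_0+\psi_k}$ near $\tilde u_k$. Thus every $\tilde u_k$ is a stable minimizer of $J_\varphi$.

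Each $t\in T_0$ is the limit of a subsequence of $(t_k)$, along which $\tilde u_k\to u_t$. □

### 5.4 Obstacles with a Bounded Laplacian

The next result shows that Theorem 5.5 would be false with $p=\infty$.

**Theorem 5.6.** *Let $\varphi\in\mathcal O_p$ with $\Delta\varphi\in L^\infty$, and let $u_n\in\mathcal L(\varphi)$ converge to $u$. If $\operatorname{ess\,inf}(y-y_d)>0$ at $u$, then $u$ is M-stationary.*

*Proof.* There is $\alpha>0$ with $\alpha\le y_n-y_d\le1/\alpha$ for large $n$, and $u_n$ is bounded in $L^\infty$ by Lemma 3.2. We construct functions $\eta_n\ge0$, bounded in $W^{1,4}_{\rm loc}(\Omega)$, such that

$$\alpha\eta_n\le-\nu u_n\le\eta_n/\alpha.\tag{10}$$

In Steps 1–3 we drop the index $n$ and write $a:=y-y_d$. The constants do not depend on $n$.

*Step 1: a second-order bound.* Fix $\Lambda\ge1+\|u+f+\Delta\varphi\|_\infty$. For $|s|\le1$, let $z_s$ be the gap of the control $u+s$, and let $z_s^\epsilon$ solve the monotone equation

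$$\Delta z^\epsilon_s=u+s+f+\Delta\varphi-\xi_s^\epsilon,\qquad \xi_s^\epsilon:=\Lambda e^{-z_s^\epsilon/\epsilon},\qquad z_s^\epsilon=\varphi\text{ on }\partial\Omega .$$

The maximum principle gives $z_s^\epsilon\ge0$, so $\xi_s^\epsilon\le\Lambda$ and $\xi_s^\epsilon z_s^\epsilon\le\Lambda\epsilon$. Hence, as $(\epsilon,s)\to(0,s_0)$, we have $z_s^\epsilon\to z_{s_0}$ uniformly, and $\xi_s^\epsilon$ converges weakly to the corresponding $\xi$.

Put $m:=\xi_s^\epsilon/\epsilon$ and $\eta^\epsilon:=-\partial_sz_s^\epsilon$. Differentiation yields

$$(-\Delta+m)\eta^\epsilon=1,\qquad(-\Delta+m)\,\partial_s^2z_s^\epsilon=m(\eta^\epsilon)^2/\epsilon,$$

with zero boundary values. Thus $z_s^\epsilon$ and $z_s$ are convex in $s$, and $\int\partial_s^2z_s^\epsilon=\epsilon^{-1}\int m(\eta^\epsilon)^3$.

For small $t$, local optimality gives

$$0\le J_\varphi(u+t)+J_\varphi(u-t)-2J_\varphi(u)\le Ct^2-\alpha\int(z_t+z_{-t}-2z).$$

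For each such $t$, take $\epsilon$ small and apply the mean value theorem to the second difference of $s\mapsto\int z_s^\epsilon$. This gives a sequence $(\epsilon,s)\to(0,0)$ along which

$$\int m(\eta^\epsilon)^3\le C\epsilon.\tag{11}$$

*Step 2: compactness.* We have $0\le\eta^\epsilon\le G1$, $\|\nabla\eta^\epsilon\|\le C$ and $\int m\eta^\epsilon\le|\Omega|$. Since $0\le m\le\Lambda/\epsilon$, Harnack's inequality and the gradient estimate on balls of radius $\sqrt\epsilon$ give

$$|\nabla\eta^\epsilon|^2\le C\big((\eta^\epsilon)^2/\epsilon+\epsilon\big)$$

at distance at least $\sqrt\epsilon$ from $\partial\Omega$.

Let $w:=\zeta\eta^\epsilon$ with $\zeta\in C_c^\infty(\Omega;[0,1])$. Then $|\Delta w|\le m\eta^\epsilon+C(1+|\nabla\eta^\epsilon|)$. Integration by parts, these estimates and (11) yield

$$\int w|D^2w|^2=\int w(\Delta w)^2+\frac32\int|\nabla w|^2\Delta w\le C\big(1+\|\nabla w\|_{L^4}^2\big).$$

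On the other hand, the identity $\int|\nabla w|^4=-\int w\operatorname{div}(|\nabla w|^2\nabla w)$ implies

$$\|\nabla w\|_{L^4}^4\le C\int w^2|D^2w|^2\le C\int w|D^2w|^2 .$$

So $\eta^\epsilon$ is bounded in $W^{1,4}_{\rm loc}$.

*Step 3: comparison.* A weak limit $\eta\in H_0^1$ inherits this bound. It satisfies $-\Delta\eta\le1$, with equality outside $K$, where $m\to0$ locally uniformly. Moreover, $\int\xi\eta=\lim\epsilon\int m\eta^\epsilon=0$.

Testing S-stationarity with $-u^+$ gives $u\le0$. Hence $q:=-\nu u$ is non-negative, belongs to $H_0^1(\Omega\setminus K)$, and solves $-\Delta q=a$ there. The comparison principle gives $q\le\eta/\alpha$.

For $v:=(\alpha\eta-q)^+$ we have $-v\in\mathcal K$, so

$$(\nabla q,\nabla v)\ge(a,v)\ge\alpha(\nabla\eta,\nabla v).$$

Thus $v=0$, which proves (10).

*Step 4: the limit.* Since $d<4$, a subsequence of $\eta_n$ converges locally uniformly to a continuous function $\eta_*$. Let $D:=\{\eta_*>0\}$ and $K_1:=K\setminus D$. By (10), $u=0$ q.e. on $K_1$.

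If $v\in C_c^\infty(D)$, then $|v|\le C|u_n|$ for large $n$. So $\pm v$ belong to the critical cone at $u_n$, and $\langle\mu_n,v\rangle=0$. Together with Lemma 3.2, this shows that $\mu$ vanishes on the open set $\Omega\setminus K_1$. Hence $u$ is M-stationary, with the cone $\mathcal K(K_1,\emptyset)$. □

## 6 Limit Points of the Regularization Methods

### 6.1 Consistent Schemes

We describe a method by functions $J_n:L^2\to\mathbb R\cup\{+\infty\}$, where $J_n(u)$ is the optimal value of its $n$-th subproblem when the control is fixed at $u$. When this value is attained, a local minimizer of $J_n$ yields a local minimizer of the subproblem.

**Definition 6.1.** *The scheme $(J_n)$ is consistent if each $J_n$ is weakly sequentially lower semicontinuous and*

- *(H1) every $u$ is the limit of some sequence $u_n$ with $\limsup J_n(u_n)\le J_\varphi(u)$;*
- *(H2) $\liminf_n\inf_{\|u\|\le R}\big(J_n(u)-J_\varphi(u)\big)\ge0$ for every $R>0$.*

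**Example 1.** On the ball, take shape-regular meshes of inscribed polyhedra with sizes $h_n\to0$. Let $y$ and $u$ be continuous, piecewise linear and zero on the boundary, and extend them by zero. With interior nodes $x_i$ and basis functions $e_i$, the discrete constraints are $0\le a_i\perp b_i\ge0$, where

$$a_i:=\varphi(x_i)-y(x_i),\qquad b_i:=(u+f,e_i)-(\nabla y,\nabla e_i).$$

Discrete states converge for each control [7]. The convergence is uniform on bounded subsets of $L^2$, because these are precompact in $H^{-1}$ and the solution maps are uniformly Lipschitz there. So the discretization is consistent.

Now replace each complementarity set by a closed superset contained in $\{|\min(a,b)|\le r_n\}$. This covers the Scholtes, Kanzow–Schwartz and butterfly relaxations. Subtracting $\min(a_i,b_i)$ from both variables gives an exact solution of the discrete obstacle problem with data perturbed by $O(r_n)$. Thus the state moves by at most $C_nr_n$, where $C_n$ depends only on the mesh. The scheme is consistent whenever $C_nr_n\to0$.

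**Theorem 6.2.** *For every consistent scheme, every $u\in\mathcal W(\varphi)$ is the limit of a sequence of local minimizers $u_n$ of $J_n$, defined for all large $n$. In particular:*

1. *if $\varphi\in\mathcal G$, every C-stationary point is such a limit;*
2. *for the problem of Theorem 5.5, uncountably many such limits are not M-stationary.*

*Proof.* Let $\mathcal B$ be a well with centre $\bar u$. The function $J_n$ attains its minimum over $\mathcal B$. By (H1), this minimum is at most $J_\varphi(\bar u)+o(1)$. By (H2), the values of $J_n$ on $\partial\mathcal B$ are at least $\inf_{\partial\mathcal B}J_\varphi-o(1)$. For large $n$ the minimizer is therefore interior, and so it is a local minimizer of $J_n$. Applying this to wells that shrink to $u$ and taking a diagonal sequence gives the result. □

**Remark 2.** In Example 1, the map $(y,u)\mapsto(a,b)$ is an affine bijection, so each discrete MPCC satisfies MPCC-LICQ. For the Kanzow–Schwartz relaxation [11], the feasible set is a product of sets $\{a,b\ge-\bar t,\ \min(a,b)\le t\}$. Each Fréchet normal to such a set is a non-negative combination of active gradients. Its local minimizers are therefore exact KKT points, and hence strong epsilon-stationary in the sense of [16] with $\epsilon=0$.

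More generally, exact local minimizers pass any test that is necessary for local optimality, of whatever order. No such test can exclude the limits in Theorem 6.2. We do not claim that a given solver will find them.

### 6.2 A Scheme That Attains the Bound

The classical penalty method matches the lower bound. The following fact is essentially known [20], and we include the argument for our setting. Let $J^\gamma$ be the cost obtained from the state equation

$$-\Delta y+\xi_\gamma=u+f,\qquad\xi_\gamma:=\gamma s^3,\qquad s:=(y-\varphi)^+ .$$

**Lemma 6.3.** *As $\gamma\to\infty$, $J^\gamma\to J_\varphi$ uniformly on bounded sets, and the scheme is consistent. Every bounded sequence of critical points of $J^\gamma$, $\gamma\to\infty$, has a subsequence converging to a point of $\mathcal C(\varphi)$.*

*Proof.* Testing with $\xi_\gamma$ gives $\|\xi_\gamma\|\le\|u+f+\Delta\varphi\|$. The first assertion follows by the compactness argument of Section 2.

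The function $J^\gamma$ is $C^2$, with gradient $\nu u+(-\Delta+m)^{-1}(y-y_d)$, where $m:=3\gamma s^2$. At a critical point, $u\in H_0^1$ and $\mu=-\nu mu$. Hence (5) holds, $\mu$ vanishes on $\{y<\varphi\}$, and $\|\nabla u\|^2+\int mu^2$ is bounded. Finally,

$$\int\xi_\gamma|u|\le\Big(\int mu^2\Big)^{1/2}\Big(\int\xi_\gamma s\Big)^{1/2}\to0 .$$

We conclude as in Lemma 3.2. □

For $\varphi\in\mathcal G$, the limits of local minimizers of this scheme are thus exactly the C-stationary points. We also obtain an alternative for problem (1) itself.

**Corollary 1.** *For $\varphi\in\mathcal G$, problem (1) has either exactly one local minimizer or infinitely many.*

*Proof.* A global minimizer exists. Suppose that $\mathcal L(\varphi)=\{u_1,\dots,u_N\}$ with $N\ge2$. By Theorem 5.4, this set equals both $\mathcal C(\varphi)$ and $\mathcal W(\varphi)$. So there are disjoint wells $\mathcal B_i$ such that $u_i$ minimizes $J_\varphi$ over $\mathcal B_i$.

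For large $\gamma$, the open sets

$$W_i:=\{u\in\operatorname{int}\mathcal B_i\mid J^\gamma(u)<\inf\nolimits_{\partial\mathcal B_i}J^\gamma\}$$

contain fixed neighbourhoods of the points $u_i$. By Lemma 6.3, their union then contains all critical points of $J^\gamma$ with value at most $\max_{[u_1,u_2]}J^\gamma$. Each $W_i$ is forward invariant under the negative gradient flow of $J^\gamma$.

The function $J^\gamma$ is coercive, and its gradient is a compact perturbation of $\nu I$. So every trajectory accumulates at a critical point. A trajectory starting on the segment $[u_1,u_2]$ therefore enters exactly one $W_i$. This partitions the segment into relatively open sets, at least two of them non-empty, which is a contradiction. □

For the data of Theorem 5.5, the second alternative holds for every $\varphi\in\mathcal G$ near the obstacle constructed there, since two disjoint wells persist.

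## Conclusion

For obstacle control in dimensions two and three, without control bounds and with obstacles in $W^{2,p}$, $d<p<\infty$, C-stationarity is exactly the closure of local optimality under convergence of controls and obstacles. A single problem in this class has limits that are not M-stationary and that are shared by all consistent schemes. Hence no consistent relaxation, combined with any stopping test that accepts local minimizers, extends the finite-dimensional guarantee of [16] to the whole class.

When the Laplacian of the obstacle is bounded and the limit state lies uniformly above the target, this common obstruction disappears. We have not treated such obstacles without the sign condition.
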